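# The Complexity of Certifying ReLU Neural ODEs: coNEXP-Completeness at Prescribed Precision and Exponentially Large Barrier Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Barrier functions can certify the robustness of neural ordinary differential equations (NODEs), but the inherent cost of certification has remained unclear. We determine it in the worst case, for the exact unit-time flow of ReLU NODEs under $\ell_\infty$ attacks. Deciding robustness is coNEXP-complete when the worst-case margin is promised to have magnitude at least $2^{-b}$, with $b$ written in binary. Hardness needs only one hidden layer, together with either arbitrarily small weights and tiny margins, or large weights and margin one. At fixed depth, with weights in $[-1,1]$ and margin one, the problem is PSPACE-complete. We also construct robust NODEs with $N$ neurons and tiny margins for which every ReLU barrier function, of any depth, has $2^{\Omega(N)}$ neurons. The coNEXP upper bound comes from an algorithm that integrates each fixed ReLU NODE to $b$ bits in time polynomial in $b$.**

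## I. INTRODUCTION

A neural ordinary differential equation (NODE) classifies an input by following a learned vector field for a fixed time [4]. Because the model is a dynamical system, tools from control can be used to prove that an adversary cannot change its decision. Yang, Jia, Zhang, and Jin [23] train a NODE jointly with a barrier function for this purpose, and they ask whether such certificates are necessary.

This work asks how hard certification is and how large a certificate must be. For feedforward ReLU networks, finding a counterexample is NP-complete [9]. For NODEs, the related literature falls into three groups:

1) *Certification methods* use invariance, reachability, or bound propagation [6, 7, 23, 25]. They give sufficient conditions for robustness.
2) *Converse theorems* show that safe systems have barrier functions under suitable hypotheses [17, 18]. They do not bound the size of a neural representation.
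3) *Complexity results* treat discretized NODEs [3], or Lipschitz equations whose right-hand side is an arbitrary polynomial-time computable function [10].

Our first observation is that a small Lipschitz constant does not limit the depth of the computation a flow performs. Such a flow cannot overwrite a value, but it can subtract the value by computing it again. Bennett's reversible simulation [2] then fits exponentially many network layers into unit time. Our second observation limits this power. On a short time interval, the vector of pre-activations whose signs are undecided can turn only through a bounded angle, however close it comes to zero. This bounds the number of activation changes. The contributions are:

- Completeness of certification at prescribed precision for coNEXP, and for PSPACE when the depth is fixed, the weights lie in $[-1,1]$, and the precision is polynomial (Theorem 4);
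- An unconditional exponential lower bound on ReLU barrier functions at tiny margins, and a conditional superpolynomial one at margin one (Theorem 5);
- An integration algorithm that is exponential in the number of neurons but polynomial in the number of output bits, with no transversality assumption (Theorem 3).

**Contextualization of contributions.** Bournez, Cohen, and Wurm [3] show that reachability for discretized piecewise-affine NODEs is NP-complete for a unary number of steps and NEXP-complete for a binary number. Their computation time is supplied by the number of steps. Our lower bounds hold for the exact flow over unit time, even if it is contractive.

Kawamura [10] proved that computing $b$ bits of the solution of a fixed Lipschitz ODE can be PSPACE-hard. His construction has dependency chains of polynomial length. Our PSPACE reduction realizes his cancellation scheme in one ReLU layer, and our coNEXP reduction obtains chains of exponential length. Conversely, Theorem 3 shows that for a *fixed* ReLU field the $b$ bits can be computed in polynomial time. It relies on an explicit switching bound, where Sussmann [21] and Shen [20] established the existence of uniform bounds in related settings.

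Sec. II defines the problems. Sec. III presents the two tools, Sec. IV states the main results, and Sec. V concludes. All proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(a)=\max(0,a)$, applied coordinatewise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is the maximum norm or the operator norm it induces. The angle between nonzero vectors is $\angle(\cdot,\cdot)$. We use $\mathrm{NEXP}=\mathrm{NTIME}(2^{\mathrm{poly}})$.

## II. PRELIMINARIES

### A. Neural ODEs

A ReLU NODE with state $z\in\mathbb R^d$ and $N\ge2$ neurons is
$$\dot z=f(z)=Az+V\sigma(p)+c,\qquad p=Uz+Q\sigma(p)+c', \tag{1}$$
where $p\in\mathbb R^N$ collects the pre-activations and $Q$ is strictly lower triangular. This covers every depth and all skip connections. The *weights* are the entries of $A,V,U,Q,c,c'$.

The NODE has *one hidden layer* if $A=0$ and $Q=0$. It is *$\lambda$-small* if, in addition, $U,V,c,c'$ have $\|\cdot\|_\infty$-norm at most $\lambda$. In that case $f$ is $\lambda^2$-Lipschitz in the maximum norm.

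**Classification.** An affine input layer sets $z(0)=\phi(x)$, and $z(t,x)$ denotes the exact solution. The horizon is $T=1$. As in [23], the margin of class $y$ is $h_y(z)=[Wz]_y-\max_{k\ne y}[Wz]_k$. With two classes, $h_y$ can be any linear functional, which we call $h$.

### B. Attack model and certification

An *instance* consists of a NODE, its input and output layers, a labeled point $(x,y)$, and a radius $\varepsilon\ge0$. All numbers are rational and written in binary. The worst-case margin is
$$M=\min_{\|\delta\|_\infty\le\varepsilon}h_y\big(z(1,x+\delta)\big),$$
and the instance is *robust* if $M\ge0$. We study two problems:

- **EXACT:** decide whether $M\ge0$.
- **GAP:** given also an integer $b\ge0$, and promised that $|M|\ge2^{-b}$, decide whether $M\ge0$.

**Barrier functions.** We use the finite-horizon form of the barrier condition [1, 5]. A locally Lipschitz function $H(z,t)$ is a *barrier function* for an instance if:

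1) $H(\phi(x+\delta),0)\ge0$ whenever $\|\delta\|_\infty\le\varepsilon$;
2) for all $z$ and $t\in[0,1)$, the one-sided derivative of $H$ in the direction $(f(z),1)$ exists and is at least $-H(z,t)$;
3) $H(z,1)\ge0$ implies $h_y(z)\ge0$.

Condition 2 makes $\{H\ge0\}$ forward invariant, so a barrier function proves robustness. Every robust instance has one: take the margin reached at time $1$ from state $z$ at time $t$. The issue is whether a small network can serve as $H$.

## III. METHODOLOGY

### A. Running programs on a NODE

**Definition 1.** A *program with $n$ digits* has finitely many vector registers. One holds an input in $[-1,1]^k$, and the others start at zero. The program runs through the *slots* $w=(w_n,\dots,w_1)\in[5]^n$ in lexicographic order.

An *instruction* consists of a box $\mathcal B_n\times\dots\times\mathcal B_1\subseteq[5]^n$, a source register $r$, a non-input target register $r'$, and a rational one-hidden-layer map $F(r)=V_F\sigma(U_Fr+c_F)$. It is *active* in the slots of its box, where it performs
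$$r'\leftarrow r'+\mu F(r).$$
The number $\mu>0$ is the *gain*. Several instructions may be active together, provided that no target of an active instruction is the source of an active instruction.

**Theorem 1** (Exact execution). *Let a program have $n$ digits and total hidden width $s$, and let $\lambda\in(0,1]$ be rational. One can compute, in polynomial time, rationals $\mu,\eta\in(0,1/7]$, a linear input layer, and a $\lambda$-small NODE with $O(n+s)$ neurons, with the following properties.*

1) *The state consists of the registers and $O(n)$ clock coordinates. The clock does not depend on the input, and one of its coordinates is $\eta t$.*
2) *The slots correspond, in order, to disjoint time intervals in $[0,0.7]$. Outside these intervals the register coordinates are constant, and they equal $\eta^{2n+1}$ times the current contents of the program run with gain $\mu$.*
3) *The register coordinates are at most $\eta^{2n+1}$ in magnitude on $[0,1]$. No neuron reads a register that is never a source.*

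The execution has no discretization error, so it can be used for arbitrarily sensitive computations.

**Corollary 1** (Exponential depth). *Let $E,\Phi_1,\Phi_2$ be one-hidden-layer maps of compatible dimensions, with $\Phi_1,\Phi_2$ free of biases. Let $n\ge2$ and $m=2^{n-1}-1$. There is a program with $n$ digits and $O(n)$ instructions, each using $\pm E$, $\pm\Phi_1$, or $\pm\Phi_2$, that adds*
$$\mu^{2^n}\,\Phi_1\big((\Phi_2\circ\Phi_1)^m(E(x))\big)$$
*to an output register and restores all other registers. The output register is never a source.*

### B. Counting activation changes

**Theorem 2** (Switching bound). *Let all weights of (1) have magnitude at most an integer $R\ge1$. For every initial state, $[0,1]$ splits into at most*
$$K=\big(9N^2(d+1)R\big)^{2N+3}$$
*intervals, on each of which no pre-activation takes both positive and negative values.*

The bound is uniform over all degenerate configurations of the neurons. The clock in Theorem 1 switches at least $5^n$ times with $O(n)$ neurons, so exponential growth is unavoidable.

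**Theorem 3** (Integration). *Given a rational NODE as in Theorem 2, a rational $z(0)$, and $b\ge0$, one can compute $z(1)$ within $2^{-b}$ in deterministic time polynomial in $K$, $b$, and the input length.*

## IV. THEORETICAL ANALYSIS

### A. Complexity of certification

**Theorem 4** (Main result). *Fix a rational $\lambda\in(0,1]$.*

1) *GAP with $b$ in binary is coNEXP-complete. It remains hard for one hidden layer, a scalar input, and two classes, under either one of the following restrictions: **(a)** the NODE is $\lambda$-small; **(b)** $b=0$.*
2) *GAP with $b$ in unary, any fixed bound on the depth, and weights in $[-1,1]$ is PSPACE-complete. It remains hard for one hidden layer and $\varepsilon=0$, under either (a) or (b).*
3) *EXACT is coNEXP-hard under (a). For all ReLU NODEs, it is decidable if Schanuel's conjecture holds.*

*Remark 1* (Contraction does not help). Take a $\frac14$-small NODE and replace its biases by a state coordinate that starts at $1$. The new field $\tilde f$ is positively homogeneous and $\frac38$-Lipschitz. The system $\dot z=-z+\tilde f(z)$ is therefore contractive, and its solution is $e^{-t}$ times the old one. So the hardness results under (a) persist for contractive NODEs, a property promoted for robustness in [24].

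*Remark 2* (Dependence on $N$). The reduction for part 2(a) uses $O(n+k)$ neurons for a formula with $n$ variables and $k$ clauses. Under the exponential time hypothesis, the sparsification lemma [8] thus rules out a running time of $2^{o(N)}\mathrm{poly}(b,\text{length})$ in Theorem 3. For $R=1$ and $d=O(N)$, our algorithm has the factor $2^{O(N\log N)}$.

*Remark 3* (Scope). In part 1, restriction (a) comes with doubly exponentially small margins, and restriction (b) with exponentially large weights. Some cost of this kind is needed, because Euler's method runs in polynomial space whenever $b$ and the Lipschitz constant are polynomially bounded. The hard instances of part 2(b) have moderate weights and margins, but their internal signals are exponentially small. All results concern the exact flow. A solver with polynomially many fixed Euler steps defines a different classifier.

### B. Size of robustness certificates

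**Theorem 5.** *Fix a rational $\lambda\in(0,1]$.*

1) *For every $n\ge2$ there is a $\lambda$-small instance with $O(n)$ neurons, length polynomial in $n$, and $M>0$, such that every barrier function computed by a ReLU network has at least $2^{n-1}-1$ neurons. The network may have any depth and arbitrary real weights.*
2) *Suppose that every one-hidden-layer instance with weights in $[-1,1]$ and $M\ge1$ has a rational ReLU barrier function of polynomial description length. Then $\mathrm{PSPACE}=\Sigma_2^p$.*
3) *No sound proof system with polynomial-time checking gives every $\lambda$-small instance of length $\ell$ with $M>0$ a robustness proof of length $2^{\ell^{o(1)}}$.*

*Remark 4.* Parts 1 and 3 are unconditional and use doubly exponentially small margins. Together with part 2, they give a quantitative answer to the necessity question of [23]. A finite-horizon barrier function always exists, but in the worst case it cannot be learned within a ReLU architecture of size comparable to the NODE.

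## V. CONCLUSIONS

We classified the certification of ReLU NODEs at prescribed precision and showed that barrier functions can be exponentially larger than the models they certify. Two questions remain open. One is whether EXACT is decidable without Schanuel's conjecture. The other is whether the factor $2^{O(N\log N)}$ in Remark 2 can be reduced to $2^{O(N)}$.

## REFERENCES

[1] A. Ames et al. "Control barrier functions: Theory and applications". In: *ECC*. 2019.

[2] C. Bennett. "Time/space trade-offs for reversible computation". In: *SIAM J. Comput.* 18 (1989).

[3] O. Bournez, J. Cohen, and A. Wurm. "Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification". In: *arXiv:2611.02840* (2026).

[4] R. Chen et al. "Neural ordinary differential equations". In: *NeurIPS* (2018).

[5] C. Dawson, S. Gao, and C. Fan. "Safe control with learned certificates: A survey of neural Lyapunov, barrier, and contraction methods". In: *arXiv:2202.11762* (2022).

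[6] S. Grunbacher et al. "On the verification of neural ODEs with stochastic guarantees". In: *AAAI*. 2021.

[7] Y. Huang et al. "FI-ODE: Certifiably robust forward invariance in neural ODEs". In: *arXiv:2210.16940* (2022).

[8] R. Impagliazzo, R. Paturi, and F. Zane. "Which problems have strongly exponential complexity?" In: *J. Comput. Syst. Sci.* 63 (2001).

[9] G. Katz et al. "Reluplex: An efficient SMT solver for verifying deep neural networks". In: *CAV*. 2017.

[10] A. Kawamura. "Lipschitz continuous ordinary differential equations are polynomial-space complete". In: *Comput. Complexity* 19 (2010).

[11] A. Khovanskii and S. Yakovenko. "Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$". In: *J. Dynam. Control Systems* 2 (1996).

[12] P. Koiran, M. Cosnard, and M. Garzon. "Computability with low-dimensional dynamical systems". In: *Theoret. Comput. Sci.* 132 (1994).

[13] A. Macintyre. "Turing meets Schanuel". In: *Ann. Pure Appl. Logic* 167 (2016).

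[14] A. Macintyre and A. Wilkie. "On the decidability of the real exponential field". In: *Kreiseliana*. A K Peters, 1996.

[15] C. Moore. "Unpredictability and undecidability in dynamical systems". In: *Phys. Rev. Lett.* 64 (1990).

[16] G. Pólya. "On the mean-value theorem corresponding to a given linear homogeneous differential equation". In: *Trans. Amer. Math. Soc.* 24 (1922).

[17] S. Prajna and A. Rantzer. "On the necessity of barrier certificates". In: *IFAC World Congress*. 2005.

[18] S. Ratschan. "Converse theorems for safety and barrier certificates". In: *IEEE Trans. Autom. Control* 63 (2018).

[19] J. Seiferas, M. Fischer, and A. Meyer. "Separating nondeterministic time complexity classes". In: *J. ACM* 25 (1978).

[20] J. Shen. "Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems". In: *SIAM J. Optim.* 24 (2014).

[21] H. Sussmann. "Bounds on the number of switchings for trajectories of piecewise analytic vector fields". In: *J. Differential Equations* 43 (1982).

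[22] M. Telgarsky. "Benefits of depth in neural networks". In: *COLT*. 2016.

[23] R. Yang, R. Jia, X. Zhang, and M. Jin. "Certifiably robust neural ODE with learning-based barrier function". In: *IEEE Control Systems Letters* 7 (2023).

[24] M. Zakwan, L. Xu, and G. Ferrari-Trecate. "On robust classification using contractive Hamiltonian neural ODEs". In: *arXiv:2203.11805* (2022).

[25] M. Zeqiri et al. "Efficient certified training and robustness verification of neural ODEs". In: *ICLR* (2023).

## APPENDIX

### A. Proof of Theorem 1

**Profiles.** Let $S$ vanish on $(-\infty,0]$ and have derivative $u/2$ on $[0,1]$, $1/2$ on $[1,2]$, $(3-u)/2$ on $[2,3]$, and $0$ afterwards. Then $S(1)=\frac14$, $S(2)=\frac34$, and $S(3)=1$. Put
$$\beta(u)=S(u)-S(u-4),\qquad u_i(c)=120c-25-10i,$$
$$\Psi(c)=\sum_{i=1}^5\beta(u_i(c)),\qquad \Theta_i(c)=S(u_i(c)+3)-S(u_i(c)-7).$$
The bump $\beta$ is supported on $[0,7]$ and equals $1$ on $[3,4]$. Call $[\frac14,\frac34]$ the *band*. The definitions give three facts:

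- $\Psi$ and all $\Theta_i$ are supported in the interior of the band. Their derivatives are continuous and piecewise linear, hence linear combinations of $O(1)$ ReLUs.
- $\Psi$ consists of five disjoint bumps. The value of each rises once and falls once through the band, with slopes $\pm60$.
- $\Theta_i\ge0$ and $\sum_i\Theta_i\le1$. On the support of bump $i$, $\Theta_i=1$.

**Clock.** With $v_j=60^{n-j}$ and zero initial values, let
$$\dot c_n=1,\qquad \dot c_{j-1}=v_j\Psi'(c_j),\qquad \dot D_{j,i}=v_j\Theta_i'(c_j)\qquad(j\in[n],\ i\in[5]).$$
We claim that $c_j$ lies in the band only during finitely many *passes*, in each of which it crosses the band at constant velocity $\pm v_j$. This is clear for $j=n$.

If the claim holds for $j$, integration gives $c_{j-1}=\pm\Psi(c_j)$ and $D_{j,i}=\pm\Theta_i(c_j)$ during a pass, with the sign of that pass. All of these variables vanish outside the passes. A falling pass of $c_j$ therefore keeps $c_{j-1}\le0$. A rising pass produces five positive bumps of $c_{j-1}$, each containing one rising and one falling pass of speed $60v_j=v_{j-1}$. This proves the claim.

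Consequently, $\{t:c_0(t)>0\}$ consists of $5^n$ intervals, indexed lexicographically by the nested bumps $w_n,\dots,w_1$. These are the slots, and they end by time $82/120<0.7$. In slot $w$, which starts at time $t_w$,
$$c_0(t)=\beta(\omega(t-t_w)),\qquad \omega=2\cdot60^n.$$
There $D_{j,i}=1$ if $i=w_j$, and $D_{j,i}=0$ otherwise.

**Gates.** To each instruction attach the signal
$$\gamma=c_0-1+\sum_{j=1}^n\Big(\sum_{i\in\mathcal B_j}D_{j,i}-1\Big).$$
It equals $\beta(\omega(t-t_w))-1$ in the active slots and is at most $-1$ at all other times. Define
$$G(\gamma,a)=8\sigma(\gamma+a)-\sigma(\gamma+4a).$$
For $|a|\le\frac1{16}$ and $\gamma\le0$ we have $|G|\le1$, and $G=0$ when $\gamma\le-1$. At distance $u\le1$ from its plateau, $\beta$ equals $1-u^2/4$. Hence, for $|a|\le\frac14$,
$$\int_0^7\sigma(\beta(u)-1+a)\,du=\sigma(a)+\tfrac83\sigma(a)^{3/2}.$$
The terms of order $3/2$ cancel in $G$. For a constant $a$ with $|a|\le\frac1{16}$, we obtain
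$$\int_{\text{active slot}}G(\gamma,a)\,dt=\frac4\omega\,\sigma(a). \tag{2}$$

By homogeneity, rescale each $F$ so that $\|U_Fr+c_F\|_\infty\le\frac1{16}$ whenever $\|r\|_\infty\le1$. Let the instruction contribute
$$\frac{\mu\omega}4\,V_F\,G(\gamma,\,U_Fr+c_F)$$
to $\dot r'$, with $G$ applied coordinatewise. If $\mu\omega\sum_F\|V_F\|_\infty\le2$, the non-input registers have speed at most $\frac12$ while all registers lie in the unit cube. So all registers stay in that cube on $[0,1]$.

Inactive instructions contribute nothing, so the sources of active instructions are constant during a slot. By (2), the slot performs exactly its prescribed updates. The field has one hidden layer with $O(n+s)$ neurons.

**Small weights.** Assign levels as follows:

- $c_j$ and $D_{j+1,i}$ have level $2(n-j)+1$;
- the clock neurons that read $c_j$ have level $2(n-j)+2$;
- registers have level $2n+1$, and gate neurons have level $2n+2$.

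Multiply each coordinate and neuron by $\eta$ to the power of its level. Every connection goes to a higher level, except those from gate neurons to registers. Thus all biases and all upward weights gain a factor of at most $\eta$. The remaining weights are proportional to $\mu/\eta$. Choosing first $\eta$ and then $\mu$ small enough makes the NODE $\lambda$-small, and polynomially many bits suffice for both. ∎

### B. Proof of Corollary 1

We use Bennett's recursion [2] with scratch registers $r_1,\dots,r_n$. Associate a map with each possible source: $F_{\rm in}=E$, $F_{r_1}=\Phi_1$, and $F_{r_j}=\Phi_2$ for $j\ge2$.

Let $P_0^\pm(r\to r')$ be the update $r'\leftarrow r'\pm\mu F_r(r)$. Let $P_j^\pm(r\to r')$ be the sequence
$$P_{j-1}^+(r\to r_j);\qquad P_{j-1}^\pm(r_j\to r');\qquad P_{j-1}^-(r\to r_j).$$
Suppose that $j\ge1$, that $r,r'$ are distinct from each other and from $r_1,\dots,r_j$, and that $r_1,\dots,r_j$ start at zero. By induction and positive homogeneity, $P_j^\pm(r\to r')$ restores these scratch registers and adds
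$$\pm\mu^{2^j}(\Phi_1\circ\Phi_2)^{2^{j-1}-1}\big(\Phi_1(F_r(r))\big)$$
to $r'$. So $P_n^+({\rm in}\to{\rm out})$ has the required effect.

Label the three parts of $P_j$ by $w_j=1,2,3$, and leave every slot containing a digit $4$ or $5$ idle. In a remaining slot $w$:

- the source is $r_j$ for the least $j$ with $w_j=2$, or the input if there is none;
- the target is $r_k$ for the least $k$ with $w_k\ne2$, or the output if there is none;
- the sign is negative exactly when that $k$ exists and $w_k=3$.

One of $j,k$ equals $1$. There are therefore $O(n)$ combinations, and each occurs on a box. ∎

### C. Proof of Theorem 2

**Normalization.** Append a constant state coordinate to remove the biases, and let $D=d+1$. Put $\rho=1/(8N^2DR)$ and $\Lambda=\rho^{-N-2}$. Multiply neuron $i$ by $\rho^i$ and time by $\Lambda$. Signs are unchanged, the horizon becomes $\Lambda$, and the new matrices satisfy
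$$\|Q\|\le\frac1{8N},\qquad \|U\|\le\frac18,\qquad \|A\|,\|V\|\le\frac1{4D}. \tag{3}$$

The following lemma combines a block version of Pólya's factorization [16] with the Rolle inequality for curves of Khovanskii and Yakovenko [11].

**Lemma 1.** *Let $\dot z=\hat Az+B(t)Cz$ in $\mathbb R^D$, where $B$ is measurable, $\|\hat A\|,\|B(t)\|\le1/D$, and $\|C\|\le1$. Let $\xi=Cz\in\mathbb R^N$ with $N\ge2$. If $t_0<\dots<t_r$ lie in an interval $I$ of length at most $1/50$ and every $\xi(t_i)\neq0$, then*
$$\sum_{i=1}^r\angle\big(\xi(t_{i-1}),\xi(t_i)\big)\le4D.$$

*Proof.* Put $Y_k=C\hat A^kz$. Then $\dot Y_k=Y_{k+1}+C\hat A^kB(t)Y_0$. By Cayley–Hamilton, $Y_D=\sum_{k<D}a_kY_k$ with $\sum|a_k|\le(1+1/D)^D-1<2$.

Thus $Y=(Y_0,\dots,Y_{D-1})$ solves $\dot Y=\mathcal A(t)Y$, where $\|\mathcal A\|\le4$. The matrix $\mathcal A$ has identity blocks on the superdiagonal and zero blocks above it. We prove the bound for the first block of any solution of this system.

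Let $X(t)$ be the fundamental matrix that equals the identity at the left end $\alpha$ of $I$. Then $\|X-\mathrm{Id}\|\le0.1$ and $\|\dot X\|\le4.4$. All leading principal submatrices of $X$ are invertible. Hence $X=\mathcal L\mathcal R$ with Lipschitz factors, where $\mathcal L$ is block lower triangular with identity diagonal and $\mathcal R$ is block upper triangular. Differentiation gives
$$\dot{\mathcal R}\mathcal R^{-1}=\mathcal L^{-1}\mathcal A\mathcal L-\mathcal L^{-1}\dot{\mathcal L}.$$
The left side is block upper triangular. The right side has identity blocks on the superdiagonal and zeros above it. So $\tilde Y=\mathcal L^{-1}Y=\mathcal R\,Y(\alpha)$ satisfies $\tilde Y_0=Y_0$ and
$$\dot{\tilde Y}_k=H_k\tilde Y_k+\tilde Y_{k+1},\qquad \tilde Y_D:=0,$$
where $H_k=\dot{\mathcal R}_{kk}\mathcal R_{kk}^{-1}$. The matrix $\mathcal R_{kk}^{-1}$ is the last diagonal block of the inverse of a leading principal submatrix of $X$. It is within $1/9$ of the identity, and its derivative has norm at most $4.4(10/9)^2$. Therefore $\|H_k\|\le\frac98\cdot4.4\cdot(10/9)^2<7$.

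The initial values for which some $\tilde Y_k$ vanishes on $I$ lie in finitely many locally Lipschitz images of sets of dimension $1+ND-N<ND$. They form a null set. The sum of angles is continuous at our initial value, so we may assume that no $\tilde Y_k$ with $k<D$ vanishes.

Let $e_k=\tilde Y_k/\|\tilde Y_k\|$, and let $\ell_k$ be the length of this spherical curve. For $k<D-1$ we have $\dot e_k=v_k+u_k$, where $\|u_k\|\le7$ and
$$v_k=\frac{\|\tilde Y_{k+1}\|}{\|\tilde Y_k\|}\big(e_{k+1}-\langle e_{k+1},e_k\rangle e_k\big).$$
The vector $v_k$ points along the shortest arc from $e_k$ to $e_{k+1}$, and it vanishes when these points are equal or antipodal. Thus, almost everywhere,
$$\tfrac{d}{dt}\angle(e_k,e_{k+1})\le-\|v_k\|+7+\|\dot e_{k+1}\|.$$
Integrating gives $\ell_k\le\pi+14/50+\ell_{k+1}<4+\ell_{k+1}$. Since $\ell_{D-1}\le7/50$, we get $\ell_0\le4D$. ∎

**Settling one more neuron.** Take a closed interval $I$ of length at most $1/50$, and a set $J\subsetneq[N]$ of neurons that do not take both signs on $I$. Let $\Pi$ be the coordinate projection onto $[N]\setminus J$. On $I$,
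$$\sigma(p)=S_Jp+g,\qquad g=S(t)\Pi p,$$
where $S_J$ and $S(t)$ are diagonal $0/1$ matrices, and $S_J$ is constant and supported on $J$.

Put $\Omega=(\mathrm{Id}-QS_J)^{-1}$, $C=\Pi\Omega U$, and $\xi=Cz$. Then $p=\Omega(Uz+Qg)$. By (3),
$$\|\Pi p-\xi\|\le\frac{\|\Pi p\|}{7N},\qquad g=S(t)\big(\mathrm{Id}-\Pi\Omega QS(t)\big)^{-1}\xi. \tag{4}$$
Moreover,
$$\dot z=(A+VS_J\Omega U)z+V(\mathrm{Id}+S_J\Omega Q)g.$$
By (3) and (4), this system satisfies the hypotheses of Lemma 1.

Call a closed subinterval *mixed* if every neuron outside $J$ takes both signs on it. In a mixed interval, choose $t$ with $\Pi p(t)\ne0$, and let $i$ index a coordinate of $\Pi p(t)$ of largest magnitude. Choose $t'$ in the interval at which $p_i$ has the opposite sign. Then $\angle(\Pi p(t),\Pi p(t'))\ge1/\sqrt N$.

By (4), $\xi$ is nonzero at both times and makes an angle of at most $1/(4N)$ with $\Pi p$. Hence $\angle(\xi(t),\xi(t'))\ge1/(2\sqrt N)$. Lemma 1 shows that $I$ contains at most $8D\sqrt N$ disjoint mixed intervals.

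Next, an interval $[\alpha,\alpha']$ with at most $k$ disjoint mixed subintervals splits into at most $k+1$ non-mixed ones. To see this, suppose it is mixed and let $\tau$ be the supremum of those $t$ for which $[\alpha,t]$ is not mixed. Mixedness is an open condition, so $[\alpha,\tau]$ is not mixed. Any disjoint mixed subintervals of $[\tau,\alpha']$ can be shrunk away from $\tau$ and then supplemented by $[\alpha,t]$, with $t$ slightly above $\tau$. There are therefore at most $k-1$ of them, and induction on $k$ applies.

So $I$ splits into at most $9DN$ intervals, on each of which one more neuron can be added to $J$. Start with $50\Lambda$ intervals of length $1/50$ and $J=\emptyset$. After $N$ rounds there are at most $50\Lambda(9DN)^N\le K$ pieces. ∎

### D. Proof of Theorem 3

Use the normalization (3), under which $f$ is $1$-Lipschitz. For $s\in\{0,1\}^N$ and $S=\mathrm{diag}(s)$, define
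$$p^s(z)=(\mathrm{Id}-QS)^{-1}Uz,\qquad A_sz=Az+VSp^s(z),$$
$$\nu_s(z)=\max_i\sigma\big((1-2s_i)p_i^s(z)\big).$$
Then $\|A_s\|\le1$, and $\nu_s$ is $1$-Lipschitz. On each piece from Appendix C, some $s$ satisfies $\nu_s(z(t))=0$ throughout.

We have $p-p^s=Q(\sigma(p)-Sp^s)$ and $\|\sigma(p^s)-Sp^s\|\le\sqrt N\nu_s$. These give $\|\sigma(p)-Sp^s\|\le\frac87\sqrt N\nu_s$, and hence
$$\|f(z)-A_sz\|\le N\nu_s(z). \tag{5}$$

Let $Z$ be an integer between $3^\Lambda\|z(0)\|$ and twice that number. It bounds $\|z(t)\|$ on $[0,\Lambda]$. Put
$$\zeta_j=4Z\,2^{-q}(20N)^j,$$
and choose an integer $q\ge4$ of size $O(b+K\log N+\log Z)$ with $\zeta_K\le2^{-b}$. *Grid points* are multiples of $2^{-q}$.

**Algorithm.** Step $j$ starts at a grid time $t_j$ with a rational vector $\tilde z_j$ within $\zeta_j$ of $z(t_j)$. Initially $t_0=0$ and $\tilde z_0=z(0)$. For each $s$, let $P_s(u)$ be the Taylor polynomial of degree $q$ of $e^{uA_s}\tilde z_j$. On $[0,1]$,
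$$\|P_s(u)-e^{uA_s}\tilde z_j\|\le\zeta_0,\qquad \|P_s'(u)-A_sP_s(u)\|\le\zeta_0.$$

Call $(s,u)$ *admissible* if $u\le\min(1,\Lambda-t_j)$ is a nonnegative grid point and $\nu_s(P_s(\cdot))\le5\zeta_j$ on $[0,u]$. Choose an admissible pair with the largest $u$. Set $t_{j+1}=t_j+u$, and round $P_s(u)$ within $\zeta_0$ to obtain $\tilde z_{j+1}$. Stop at time $\Lambda$.

**Progress.** Let $\tau>t_j$ be the next endpoint of a piece of the true trajectory, and let $s$ be the pattern of that piece. The function $\nu_s(e^{uA_s}z(t_j))$ vanishes for $u\le\tau-t_j$. Over one further grid step it grows by at most $3Z2^{-q}\le\zeta_0$. Also,
$$\|P_s(u)-e^{uA_s}z(t_j)\|\le\zeta_0+3\zeta_j.$$
So the first grid point at or after $\tau-t_j$ is admissible with this $s$. Thus $t_{j+1}\ge\tau$, and there are at most $K$ steps.

**Accuracy.** By (5), the chosen polynomial satisfies the ODE with defect at most $\zeta_0+5N\zeta_j$. Grönwall's inequality and the rounding give an error of at most
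$$3(2+5N)\zeta_j+\zeta_0\le20N\zeta_j=\zeta_{j+1}.$$

**Cost.** Admissibility consists of sign conditions for $N$ univariate rational polynomials of degree at most $q$ on an interval. Sturm sequences decide it in polynomial time. For each of the $2^N\le K$ patterns, binary search finds the largest admissible $u$. Rounding keeps all bit lengths polynomial, and $\Lambda\le K$. ∎

### E. Proof of Theorem 4

**Upper bounds.** For an instance of length $\ell$, both $\Lambda$ and $K$ are at most $2^{\mathrm{poly}(\ell)}$. The final margin is therefore a Lipschitz function of $\delta$, with a constant of exponential bit length. If $M\le-2^{-b}$, some perturbation of exponential bit length has margin at most $-2^{-b-1}$. Guess it and evaluate its margin within $2^{-b-2}$ by Theorem 3. This places GAP in coNEXP.

In part 2, the Lipschitz constant of $f$ is polynomially bounded. Perturbations and Euler steps with polynomially many bits then suffice. Enumerating the perturbations and performing the steps takes polynomial space.

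**coNEXP-hardness under (a).** Fix a language in NEXP. It has a deterministic verifier with one binary tape and the following properties. The tape initially holds zeros on the left, and a self-delimiting code of the instance $\chi$ followed by an arbitrary infinite witness on the right. The verifier always halts within $m=2^{n-1}-1$ steps, where $n=\mathrm{poly}(|\chi|)$. It accepts some witness exactly when $\chi$ belongs to the language.

Number the control states by integers, with accept $=-1$ and reject $=1$, and make halted configurations fixed points. Following [12, 15], encode each half of the tape as a point $\sum_{k\ge1}2b_k3^{-k}$ of the Cantor set $\mathcal C$. A configuration is then a point $(i,a,a')\in\mathbb R^3$.

One machine step is a rational affine map $T_k$ on each of finitely many boxes $\{i\}\times J\times J'$, where $J,J'\in\{[0,\frac13],[\frac23,1]\}$. Let $d_k$ be the $\ell_1$ distance to box $k$. Distinct boxes are at distance at least $\frac13$. For a large constant $C_0$, the map
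$$\Gamma=\sum_k\big[\sigma(T_k-C_0d_k)-\sigma(-T_k-C_0d_k)\big]$$
therefore equals $T_k$ on box $k$. It is a fixed ReLU network with two hidden layers. Let $C_1\ge1$ be a Lipschitz constant for it in the maximum norm.

The perturbed input is a number $x\in[0,1]$, the ball of radius $\frac12$ around $\frac12$. Start with $a=a_\chi+3^{-k_\chi}x$, where $a_\chi$ encodes the code of $\chi$ and $k_\chi$ is its length. For $x\in\mathcal C$, this supplies the witness encoded by $x$. Let $i_m(x)$ be the first coordinate after $m$ iterations of $\Gamma$.

To handle $x\notin\mathcal C$, use $g(u)=3\min(u,1-u)$. This map preserves $\mathcal C$, is at most $\frac32$, and satisfies
$$\mathrm{dist}(g(u),\mathcal C)=3\,\mathrm{dist}(u,\mathcal C)\qquad(u\in\mathbb R).$$
Fix an integer $\kappa$ with $3^\kappa\ge4C_1$, and let $u_m=g^{\kappa m}(x)$. Since $\mathrm{dist}(u,\mathcal C)\le2-u$ for $u\le\frac32$,
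$$C_1^m\,\mathrm{dist}(x,\mathcal C)\le(2-u_m)/4.$$
If every witness is rejected, comparison with the nearest point of $\mathcal C$ gives $i_m(x)\ge1-(2-u_m)/4$. Thus
$$i_m-u_m/4\ge\tfrac12\qquad\text{for all }x\in[0,1].$$
If some witness is accepted, its encoding gives $i_m-u_m/4\le-1$.

Remove the biases from $\Gamma\times g^\kappa$ by adding a coordinate that starts at $1$ and is copied by each layer. The resulting map is $\Phi_2\circ\Phi_1$, where $\Phi_1$ computes the $d_k$ and copies its argument, and $\Phi_2$ performs the remaining operations. Both have one hidden layer, because $g^\kappa$ is a univariate piecewise-affine map. Let $E$ be the affine initialization.

Corollary 1 and Theorem 1 now give a $\lambda$-small NODE with linear output
$$h=\eta^{2n+1}\mu^{2^n}(i_m-u_m/4)$$
at time $1$. It is robust exactly when $\chi$ is outside the language. Moreover, $|M|\ge2^{-b}$ for some $b=2^n\mathrm{poly}(|\chi|)$, which can be written in binary in polynomial time. The same reduction proves hardness of EXACT.

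**PSPACE-hardness under (a).** Consider a quantified formula $\forall x_n\exists x_{n-1}\cdots\forall x_1\,\psi$, with $n$ odd and $\psi$ in conjunctive normal form. We adapt the evaluation by cancellation in [10].

Let $\tau_0$ be the number of falsified clauses. Let $\tau_j=1$ if $\tau_{j-1}$ vanishes for both values of $x_j$, and let $\tau_j=0$ otherwise. Then $\tau_n$ is the truth value of the formula.

Use registers $r_1,\dots,r_{n+1}\in\mathbb R^2$ and the map $F(v,e)=(\sigma(e/2-v),\sigma(e/2))$. The procedure $\mathcal P_0^\pm$ adds $\pm\mu(\tau_0,1)$ to $r_1$. The procedure $\mathcal P_j^\pm$ has five phases:

- for $w_j=1,2$, run $\mathcal P_{j-1}^+$ with $x_j=0,1$, respectively;
- for $w_j=3$, add $\pm\mu F(r_j)$ to $r_{j+1}$, in the one slot whose lower digits all equal $3$;
- for $w_j=4,5$, run $\mathcal P_{j-1}^-$ with $x_j=0,1$, respectively.

By induction, $\mathcal P_j^\pm$ adds $\pm\mu^{j+1}(\tau_j,1)$ to $r_{j+1}$ and restores $r_1,\dots,r_j$ to zero.

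All conditions in $\mathcal P_n^+$ are boxes. The leaves are the slots with no digit $3$. There, $x_j=0$ means $w_j\in\{1,4\}$, and $w_1$ determines the sign. Each clause contributes a constant map, with the input register as its source, on the box where it is falsified. One more constant map for each sign supplies the second coordinate.

The update from $r_j$ requires $w_i=3$ for $i\le j$ and $w_i\ne3$ for $i>j$. Its sign is determined by $w_{j+1}$, and is positive for $j=n$. With $k$ clauses, there are $O(n+k)$ instructions of constant width.

Apply Theorem 1 with $\varepsilon=0$ and $h=v-e/2$, read from $r_{n+1}=(v,e)$. Then $M=\pm\frac12\eta^{2n+1}\mu^{n+1}$, with the positive sign exactly when the formula is true. Here $b$ is polynomial.

**Hardness under (b).** In both constructions, $|h|\le2\eta^{2n+1}\le\eta/24$ at all times, and $h$ is constant after time $0.7$. Add a coordinate $o$, with $o(0)=0$ and
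$$\dot o=L\Big[\sigma(o)-\sigma(-o)+\sigma\big(h+\eta(t-\tfrac34)\big)-\sigma\big(-h+\eta(t-\tfrac34)\big)\Big].$$
This uses four neurons, since $\eta t$ is a state coordinate. The difference of the last two terms vanishes until time $17/24>0.7$. Afterwards it is zero or has the sign of $h$, and from time $0.8$ it equals $2h$. Hence $o(1)$ has the sign of the final value of $h$, and
$$|o(1)|\ge2|h|\,(e^{L/5}-1).$$
Taking $L=5(b+1)$ and using $o$ as the output gives $|M|\ge1$ with the same answer. In the PSPACE reduction $L$ is polynomial. Replacing each new neuron by $L$ copies then keeps all weights in $[-1,1]$.

**Conditional decidability.** By Appendices C and D, $M<0$ exactly when there are an allowed perturbation, patterns $s_1,\dots,s_K$, and durations $u_k\in[0,1/50]$ summing to $\Lambda$, with the following properties. Starting from the perturbed initial state $z_0$, the states $z_k=e^{u_kA_{s_k}}z_{k-1}$ satisfy
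$$\nu_{s_k}(e^{uA_{s_k}}z_{k-1})=0\qquad\text{for all }u\in[0,u_k],$$
and $h_y(z_K)<0$. Sufficiency follows from (5).

Each $A_s$ is rational and has norm at most $1$. Its Jordan form effectively expresses $e^{uA_s}$ through real algebraic constants, polynomials, and $\exp$, $\sin$, $\cos$ on a bounded interval. The condition is therefore a computable first-order sentence over the real field with these restricted functions. That theory is decidable under Schanuel's conjecture [13, 14]. ∎

### F. Proof of Theorem 5

**Part 1.** We use an oscillation count in the manner of [22]. Let $\theta(a)=2\min(a,1-a)$ and $m=2^{n-1}-1$. Apply Corollary 1 with $E(x)=(x,1)$, with $\Phi_1$ the identity, and with
$$\Phi_2(a,e)=\big(2\sigma(a)-4\sigma(a-e/2),\ \sigma(e)\big).$$
For $x\in[0,1]$, the program produces $\mu^{2^n}(\theta^m(x),1)$.

Add a leading digit and run this program twice, writing first to a register $r$ and then to a register $r'$. Apply Theorem 1, and let $\kappa>0$ be the product of $\mu^{2^n}$ and the register scale. Use the input ball $[0,1]$ and the output
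$$h=r^{(1)}-r'^{(1)}+\tfrac12r'^{(2)}.$$
Then $M=\kappa/2>0$.

Choose a time $t_*$ between the two runs. At that time the clock is independent of $x$, the scratch registers and $r'$ vanish, and $r=\kappa(\theta^m(x),1)$. Let $\bar z(x)$ be this state with $r$ replaced by $\kappa(0,1)$. It is an affine function of $x$.

Let $H$ be a barrier function. If $\theta^m(x)=0$, then $\bar z(x)$ is reachable, so $H(\bar z(x),t_*)\ge0$. If $\theta^m(x)=1$, the trajectory from $\bar z(x)$ ends with $h=-\kappa/2$, because no neuron reads $r$. Forward invariance then forces $H(\bar z(x),t_*)<0$.

These two cases alternate at the $2^m+1$ points $x=k2^{-m}$. A ReLU network with $s$ neurons has at most $2^s$ affine pieces along a line, since each activation pattern occupies a convex set. Each closed piece allows at most one change between $H\ge0$ and $H<0$. Hence $s\ge m$.

**Part 2.** For a rational ReLU network $H$, failure of one of the three barrier conditions is an NP property. Guess the activation patterns of $f$ and $H$. For condition 2, also guess which pre-activations of $H$ vanish and the signs of their directional derivatives. For condition 3, guess the competing class. All remaining conditions are linear equalities and inequalities in $(z,t)$ or $\delta$.

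Under the hypothesis, the PSPACE-hard instances of Theorem 4(2b) could be decided by guessing $H$ and checking it in coNP. This gives $\mathrm{PSPACE}\subseteq\Sigma_2^p$, and hence equality.

**Part 3.** Such a proof system, combined with the reduction for Theorem 4(1a), would give
$$\mathrm{coNEXP}\subseteq\mathrm{NTIME}(2^\ell)\subseteq\mathrm{NEXP}.$$
Taking complements shows that $\mathrm{NEXP}=\mathrm{coNEXP}$, so $\mathrm{NEXP}\subseteq\mathrm{NTIME}(2^\ell)$. This contradicts the nondeterministic time hierarchy theorem [19]. ∎
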